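\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tmix}{T_{\rm mix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{{\rm const}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lik}{\operatorname{lik}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{a}}
\newcommand{\sB}{\mathsf{b}}
\newcommand{\sG}{\mathsf{g}}

\begin{document}

\title{Regret Bounds for Restless Markov Bandits with Optimal Dependence on the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study restless bandits whose $K$ arms are unknown irreducible aperiodic Markov chains with at most $m$ states and mixing time at most $\Tmix$. We give an algorithm whose regret against the optimal policy is $\tilde O(m^{9/2}\sqrt{K\Tmix T})$ after $T$ steps. The diameters of the arms do not enter, and the exponent of the mixing time drops from $3/2$ to $1/2$. For bounded $m$ we prove lower bounds that match up to logarithmic factors, both for many arms and for two arms.
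\end{abstract}

\section{Introduction}\label{sec:intro}

Each arm of a restless Markov bandit is a Markov chain that keeps moving whether or not it is played. A learner sees the state of one arm per step and earns a reward depending on that state. Since recent observations help to predict rewards, a policy that switches between arms can beat every fixed arm. The natural benchmark is therefore the best policy that knows the chains and has the same limited view of their states.

Ortner, Ryabko, Auer and Munos~\cite{oram} proved the first general regret bound for this benchmark. For $K$ aperiodic arms with $S$ states in total, diameters $D_j$ and mixing time $\Tmix$, it is
\begin{equation}\label{eq:old}
 \tilde O\Big(S\cdot \Tmix^{3/2}\cdot {\textstyle\prod_{j=1}^K}(4D_j)\cdot\sqrt T\Big).
\end{equation}
Their lower bound is $\Omega(\sqrt{ST})$, and they asked whether the diameters are needed. The bound \eqref{eq:old} combines two costs. One is the diameter of an associated Markov decision process (MDP), which serves to bound the span of its bias function. The other is a factor $S\sqrt{\Tmix}$, paid for estimating the $n$-step transition probabilities separately for each $n$ up to about $\Tmix$.

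Later work addressed the first cost. Jung and Tewari~\cite{jt} considered arms that are reset periodically. Without resets, Jung, Abeille and Tewari~\cite{jat} obtained Bayesian regret $\tilde O(HS\sqrt{\Tmix T})$, where $H$ is an assumed bound on the span. Closest to our work is that of Wang, Huang and Lui~\cite{whl}, who gave an efficient algorithm with regret $\tilde O(T^{2/3})$ for a class of birth--death arms. In their Appendix~B they also bound the span by $O(m/(1-\lambda_{\max}))$, where $m$ is the number of states per arm and $\lambda_{\max}$ bounds the second eigenvalues, and they state that the argument carries over to other ergodic arms. This makes the bounds of \cite{oram,jat} polynomial. It leaves the second cost in place, so the exponent of $\Tmix$ is still $3/2$ when $1/(1-\lambda_{\max})$ is of order $\Tmix$. More recent papers treat unobserved states \cite{jiang,hira} or compete with the myopic policy \cite{barak}. We know of no earlier bound that is tight in the mixing time.

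In this paper we prove a regret bound of $\tilde O(m^{9/2}\sqrt{K\Tmix T})$, so the diameters are not needed. We also show that the factor $\sqrt{\Tmix}$ is needed, even for two arms with five states in total. The upper bound has three ingredients. First, the span is $\tilde O(m^2\Tmix)$, however small the stationary probabilities are. Second, the entries of the powers of \emph{all} stochastic $m\times m$ matrices, seen as functions of the exponent, lie close to a single linear space of dimension $\tilde O(m^3)$. This removes the mixing time from the cost of estimation. Third, an analysis in terms of variances makes the regret grow only with the square root of the span. As in \cite{oram}, our concern is statistical: the algorithm is not computationally efficient.

\section{Preliminaries}\label{sec:setting}

Arm $j\in\{1,\dots,K\}$ is an irreducible aperiodic Markov chain with state space $S_j$, where $|S_j|\le m$, transition matrix $P_j$ and stationary distribution $\mu_j$. The chains are independent, start in arbitrary states and make one transition per step. At step $t$ the learner pulls an arm $j_t$ and sees its state $y_t$. It receives a reward $r_t\in[0,1]$, drawn independently from a distribution that depends on $(j_t,y_t)$ and has mean $r_{j_t}(y_t)$. The learner knows the state spaces, but not the transition matrices or the reward distributions.

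Let $\rho^*$ be the largest long-run average expected reward of a policy that knows these parameters and observes only the arms it pulls. The \emph{regret} is
\[ R_T:=T\rho^*-\textstyle\sum_{t=1}^T r_t . \]
We fix $T\ge2$ and $\delta\in(0,\frac12]$, and put $L:=\log(2KmT/\delta)$. We write $\const$ for positive absolute constants.

\subsubsection{Mixing Times and Distances}
As in \cite{oram}, $\Tmix$ is the least $t\ge1$ such that $\|P_j^t(s,\cdot)-\mu_j\|_1\le\frac14$ for all $j$ and $s$. The identity $(P_j^t-\one\mu_j)^k=P_j^{kt}-\one\mu_j$ gives
\begin{equation}\label{eq:mix}
 \|P_j^t(s,\cdot)-\mu_j\|_1\le 4^{-k}\qquad\text{for all integers $k\ge1$ and $t\ge k\Tmix$.}
\end{equation}
Our upper bounds use irreducibility and aperiodicity only through \eqref{eq:mix}. The \emph{diameter} $D_j$ is the largest expected passage time between two states of arm $j$.

For nonnegative vectors let $h(p,q):=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Then $h^2(p,q)\le\|p-q\|_1$. For probability vectors we also use the standard inequalities $h^2(p,q)\le\KL(p\|q)\le\sum_y(p(y)-q(y))^2/q(y)$.

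\section{Examples}\label{sec:ex}

The first example suggests why the diameter should not matter. The other two suggest why the mixing time should. They are analysed in Section~\ref{sec:proofs}, where they yield the lower bounds.

\begin{example}
Let the states of an arm be i.i.d., and let one state have probability $T^{-2}$. Then the mixing time is $1$ and the diameter is at least $T^2$. The bound \eqref{eq:old} is void because of a state that most likely never occurs.
\end{example}

\begin{example}\label{ex:burst}
Consider a channel that is rarely available, but then stays available for long. Its states, which equal the rewards, are $0$ and $1$, with
\[ P(1,0)=\eps,\qquad P(0,1)=\eps p/(1-p),\qquad 0<p\le\eps\le\tfrac14 . \]
With $\lambda_p:=1-\eps/(1-p)$ we have
\begin{equation}\label{eq:two}
 P^n(0,1)=p(1-\lambda_p^n),\qquad P^n(1,0)=(1-p)(1-\lambda_p^n).
\end{equation}
Given many such arms, one searches for an available arm and stays with it. If $p\approx\eps$, each step of the search leads to a total reward with mean about $1$ and variance of order $1/\eps$. Small differences in $p$ are thus valuable and hard to detect.
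\end{example}

\begin{example}\label{ex:phase}
Arm 2 has one state and reward $\frac12$. Arm 1 has states $\sA,\sB_0,\sB_1,\sG$ and transition matrix
\[ P_\theta=(1-\eps)F+\eps\,\one\nu+\theta E . \]
Here $F$ is the permutation matrix exchanging $\sB_0$ and $\sB_1$, and $\nu$ is uniform on $\{\sA,\sB_0,\sG\}$. Writing $e_s$ for unit row vectors, the only nonzero rows of $E$ are
\[ E(\sB_0,\cdot)=e_{\sG}-e_{\sB_1},\qquad E(\sB_1,\cdot)=e_{\sB_0}-e_{\sG}. \]
We will choose rewards such that, for $\theta=0$, it is optimal to pull arm 1 again one step after seeing $\sG$ and two steps after seeing $\sB_0$ or $\sB_1$. After $\sA$ the two delays are equally good, and a small $\theta$ breaks this tie. Over two steps, however, the effects of $\theta$ nearly cancel. A learner that plays well thus learns very little about the sign of $\theta$.
\end{example}

\section{Main Results}\label{sec:res}

\begin{theorem}\label{thm:up}
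For every restless bandit as in Section~\ref{sec:setting}, the three variants of Algorithm~\ref{alg:main} satisfy the following bounds, each with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Given an integer $\tau\ge\Tmix$,
\[ R_T\le\const\cdot m^{9/2}L^4\sqrt{K\tau T}. \]
\item[(ii)] Given no information about $\Tmix$,
\[ R_T\le\const\cdot m^{9/2}L^4\sqrt{K\Tmix T}+\const\cdot m^{11}L^{10}K\Tmix^2 . \]
\item[(iii)] Given an integer $\tau\ge\Tmix$,
\[ R_T\le\const\cdot m\,\tau\,L^{5/2}\sqrt{\textstyle T\sum_j|S_j|^2}. \]
\end{enumerate}
\end{theorem}

\begin{remark}
Variant (iii) is meant for large arms that mix quickly. Every arm has a state with expected return time at least $|S_j|$, so $m\le1+\max_jD_j$. Hence, up to logarithmic factors, (iii) with $\tau=\Tmix$ improves on \eqref{eq:old} for all values of the parameters: it replaces $\sqrt{\Tmix}\prod_j(4D_j)$ by at most $m$.
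\end{remark}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ such that the following holds for every algorithm and every integer $\tau\ge C$.
\begin{enumerate}
\item[(a)] If $C\tau\log T\le K\le T/\tau$, there is a restless bandit with $K$ two-state arms and $\Tmix\le\tau$ on which $\E R_T\ge c\sqrt{K\tau T}$.
\item[(b)] If $T\ge\tau^7$, there is a restless bandit with two arms, five states in total and $\Tmix\le\tau$ on which $\E R_T\ge c\sqrt{\tau T}$.
\end{enumerate}
All arms are irreducible and aperiodic, and the rewards may be known to the learner.
\end{theorem}

\begin{remark}
Take $\delta=1/T$ in Theorem~\ref{thm:up}(i). For every fixed $m\ge4$, the minimax expected regret is then $\tilde\Theta(\sqrt{K\tau T})$ in the range of (a). The same holds for bounded $K\ge2$ and $T\ge\tau^7$, since in (b) one may add copies of the one-state arm.

With $\tau=\lfloor T^{1/7}\rfloor$, part (b) gives regret $\Omega(T^{4/7})$. So no bound of the form $f(K,m)\cdot\tilde O(\sqrt T)$ holds uniformly over all irreducible aperiodic arms. This is consistent with the second bound of \cite{oram}, which omits $\Tmix$ but contains the diameters and an additive problem-dependent constant.
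\end{remark}

\section{Constructing the Algorithm}\label{sec:alg}

\subsubsection{MDP Representation}
We use the representation of \cite{tl,oram}. Once every arm has been pulled, the past is summarized by
\[ z=(s_j,n_j)_{j=1}^K\in Z:=\textstyle\prod_j(S_j\times\{1,2,\dots\}), \]
meaning that arm $j$ was last seen $n_j$ steps ago in state $s_j$. A pull of arm $j$ in $z$ has \emph{gap} $n_j$ and \emph{type} $(j,s_j,n_j)$. It shows a state $y\sim P_j^{n_j}(s_j,\cdot)$ and leads to $z^{j,y}$, in which the $j$-th component is $(y,1)$ and all other $n_i$ have grown by one. For a tuple $Q=(Q_j)_j$ of stochastic matrices let
\begin{equation}\label{eq:op}
 (\cL_Qw)(z):=\max_j\sum_{y}Q_j^{n_j}(s_j,y)\big(r_j(y)+w(z^{j,y})\big).
\end{equation}
Suppose a bounded function $w$ and a number $\rho$ solve the \emph{optimality equation} $\rho+w=\cL_Pw$. Summing it along a trajectory shows that no policy earns more than $\rho$ on average, and that the greedy policy earns $\rho$. So $\rho=\rho^*$. Lemma~\ref{lem:span} below provides a solution with values in $[0,H(\Tmix)]$, where
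\[ H(\tau):=28\,m^2\tau\lceil\log_4(12m^2)\rceil\log(eK). \]

\subsubsection{Making the Rewards Known}
After receiving $r_t$ the learner draws a bit $b_t$ with mean $r_t$. It treats $(y_t,b_t)$ as the observed state and $b_t$ as the reward. It then faces a restless bandit with state spaces $S_j\times\{0,1\}$ and a known reward function. The new transition probabilities do not depend on the current bit. So \eqref{eq:mix} remains valid, solutions of the optimality equation remain solutions, and $\rho^*$ is unchanged.

In the algorithm and the proof of Theorem~\ref{thm:up}, the symbols $S_j$, $P_j$, $r_j(\cdot)$, $y_t$ and $m$ refer to these enlarged arms. Doubling $m$ only changes constants. The difference between $b_t$ and $r_t$ is accounted for in the appendix.

\subsubsection{Optimism and Widths}
Algorithm~\ref{alg:gen} works in episodes. At the start of episode $k$ it forms, for each arm $j$, a closed set $\cC_{k,j}$ of stochastic matrices. It picks the most rewarding model whose span is at most a parameter $H$, as in \textsc{Regal}~\cite{regal}. If the pull at step $t$ of episode $k$ has type $(j,s,n)$, its \emph{width} is
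\[ \omega_t:=\max_{Q,Q'\in\cC_{k,j}}h^2\big(Q^n(s,\cdot),Q'^{\,n}(s,\cdot)\big). \]
An episode ends once its widths add up to $1$; see \cite{kong} for a related switching rule. Let $Z_T$ be the finite set of states with all $n_j\le T$. The maximization in the algorithm is over a compact subset of a finite-dimensional space.

\begin{algorithm}[t]
\caption{The optimistic algorithm}\label{alg:gen}
\begin{algorithmic}
\STATE \textbf{Input:} Horizon $T$, span parameter $H$, a rule for the confidence sets.
\STATE Pull each arm once.
\FOR{episodes $k=1,2,\dots$, until $T$ steps have been made}
\STATE $\rhd$ Form the sets $\cC_{k,j}$ from the pulls of all earlier episodes.
\STATE $\rhd$ Among all $Q\in\prod_j\cC_{k,j}$, $\rho\in\mathbb R$ and $w:Z_{T+1}\to[0,H]$ with $\rho+w=\cL_Qw$ on $Z_T$, choose $(Q^{(k)},\rho_k,w_k)$ with $\rho_k$ maximal. If there is none, pull arm 1 for all remaining steps.
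\STATE $\rhd$ In the current state $z_t$ pull an arm attaining the maximum in $(\cL_{Q^{(k)}}w_k)(z_t)$. Repeat until the widths of the pulls of this episode sum to at least $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Confidence Sets}
Our main choice pools all observations of an arm, whatever their gaps. Let $\lik_{k,j}(Q)$ be the product of $Q^n(s,y)$ over the pulls of arm $j$ in episodes before $k$, where $(j,s,n)$ is the type of the pull and $y$ its outcome. As in optimistic maximum likelihood estimation \cite{omle}, the \emph{likelihood sets} are
\[ \cC_{k,j}:=\big\{Q:\lik_{k,j}(Q)\ge e^{-\beta}\max\nolimits_{Q'}\lik_{k,j}(Q')\big\}, \]
where $Q,Q'$ are stochastic and $\beta:=2+2\log\big(2K(mT+1)^{m^2}/\delta\big)$.

The second choice uses the colors of \cite{oram}. Let $\ell_0:=\tau\lceil\log_4(8T/\delta)\rceil$. A pull of type $(j,s,n)$ has \emph{color} $(j,s,\min\{n,\ell_0\})$. Let $N_k(c)$ be the number of pulls of color $c$ in episodes before $k$, and $\hat p_k(c)$ the empirical distribution of their outcomes. The \emph{colored set} $\cC_{k,j}$ consists of all stochastic $Q$ with
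\begin{align}
 \|Q^n(s,\cdot)-Q^{\ell_0}(s,\cdot)\|_1&\le1/T&&\text{for all $s$ and $\ell_0\le n\le T$,}\label{eq:col1}\\
 N_k(c)\,h^2\big(\hat p_k(c),Q^n(s,\cdot)\big)&\le\beta_j&&\text{for all observed colors $c=(j,s,n)$,}\label{eq:col2}
\end{align}
where $\beta_j:=|S_j|\log(T+1)+\log(4KmT^2/\delta)$.

\begin{algorithm}[t]
\caption{The three variants for restless bandits}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $\delta$, the state spaces, and in variants (i) and (iii) a bound $\tau$.
\STATE Run Algorithm~\ref{alg:gen} on the enlarged arms with
\STATE \quad (i) likelihood sets and $H=H(\tau)$, or
\STATE \quad (ii) likelihood sets and $H=\sqrt{T/(Km^7L^6)}$, or
\STATE \quad (iii) colored sets and $H=H(\tau)$.
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds for the Optimistic Algorithm}

The regret of Algorithm~\ref{alg:gen} depends on the confidence sets only through their widths. We say that the sets have \emph{total width at most $W$} if, with probability at least $1-\delta/2$, we have $P_j\in\cC_{k,j}$ for all $k,j$ and $\sum_t\omega_t\le W$.

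\begin{theorem}\label{thm:gen}
Suppose the optimality equation has a solution $w^*:Z\to[0,H^*]$, where $1\le H^*\le H$. Suppose the confidence sets have total width at most $W$, where $W\ge\max\{K,L\}$. Then with probability at least $1-\delta$, Algorithm~\ref{alg:gen} satisfies
\[ R_T\le\const\cdot\big(\sqrt{H^*WT}+HW\big). \]
\end{theorem}

We prove this in the appendix.

\begin{remark}
The parameter $H$ occurs only in the second term, so it can be taken of order $\sqrt{T/W}$ when $H^*$ is unknown. Zamir, Zurek and Chen~\cite{zzc} handle an unknown span in this way in tabular MDPs.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsubsection{The Span}
We first show that a chain with few states cannot make a rare state likely at a prescribed time. Related estimates for hitting times, some proved by erasing loops, are due to Norris, Peres and Zhai~\cite{npz}.

\begin{lemma}\label{lem:loop}
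Every stochastic matrix $P$ on at most $m$ states satisfies $nP^n(s,y)\le m\sum_{u=1}^nP^u(s,y)$ for all $n\ge1$ and all $s,y$.
\end{lemma}

\begin{proof}
Take a path $x_0,\dots,x_{n-1}$ from $s$ to $y$ and an index $0\le i\le n-1$. Let $i_0$ be the first index with $x_{i_0}=x_i$. Cut out the closed path $x_{i_0},\dots,x_i$, which may have length $0$. What remains is a path from $s$ to $y$. The original path and the index are recovered by inserting the closed path at the first visit to its initial state. So the operation is injective, and it preserves the product of the transition probabilities. Therefore
\[ nP^{n-1}(s,y)\le\sum_{u=0}^{n-1}P^u(s,y)\operatorname{tr}(P^{n-1-u})\le m\sum_{u=0}^{n-1}P^u(s,y). \]
Multiply this entrywise matrix inequality by $P$.\qed
\end{proof}

To compare two starting states we let one system imitate the other. Running a policy on simulated observations is also the approach of \cite{whl}. Lemma~\ref{lem:loop} prevents the policy from timing its pulls so that the two systems never meet.

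\begin{lemma}\label{lem:span}
The optimality equation has a solution $w^*:Z\to[0,H(\Tmix)]$.
\end{lemma}

\begin{proof}
Let $V_\gamma$ be the optimal value function for the discount factor $\gamma<1$. We show that $V_\gamma(z)-V_\gamma(z')\le H(\Tmix)$ for all $z=(s_j,n_j)_j$ and $z'=(s'_j,n'_j)_j$. Put $\eps:=1/(12m^2)$ and $\ell:=\Tmix\lceil\log_4(1/\eps)\rceil$.

Let $X^j,Y^j$ $(j\le K)$ be independent chains with transition matrices $P_j$, where $X^j_0\sim P_j^{n_j-1}(s_j,\cdot)$ and $Y_0^j\sim P_j^{n'_j-1}(s'_j,\cdot)$. Run a deterministic $\gamma$-optimal policy from $z$ on the chains $X^j$. Define the \emph{checkpoints} of arm $j$ as follows. Time $0$ is a checkpoint. The successor $c^+$ of a checkpoint $c$ is the next time arm $j$ is pulled or the time $c+\ell$, whichever comes first. Let $G_j$ be the first checkpoint at which $X^j=Y^j$. Let $\tilde X^j$ follow $Y^j$ up to $G_j$ and $X^j$ afterwards.

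From one checkpoint to the next, $X^j$ and $\tilde X^j$ move together if they agree and independently otherwise. In both cases each moves according to $P_j$. Nothing observed between two pulls of arm $j$ depends on these moves. Consequently, if the same pulls are applied to the $\tilde X^j$, then each outcome has the law prescribed by the MDP started in $z'$, given all earlier outcomes in both systems. The expected discounted reward on the $\tilde X^j$ is thus at most $V_\gamma(z')$. The outcomes in the two systems agree from time $\max_jG_j$ on, so
\begin{equation}\label{eq:glue}
 V_\gamma(z)-V_\gamma(z')\le\E\max\nolimits_jG_j .
\end{equation}

Fix an arm $j$ and a time $t_0$, and condition on all chains up to $t_0$. Let $U$ be independent and uniform on the integers in $(t_0+2\ell,t_0+3\ell]$. Let $\sigma$ be the first checkpoint with $\sigma\ge U$, and let $\nu$ be the law of $X^j_\sigma$. The checkpoint preceding $\sigma$ lies in $(t_0+\ell,t_0+3\ell)$. Summing over the checkpoints $c$ in this interval,
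\begin{align*}
 \nu(y)&\le\frac1\ell\,\E\sum_c(c^+-c)\,\one\{X^j_{c^+}=y\}
 \le\frac m\ell\,\E\sum_c\sum_{t=c+1}^{c^+}\one\{X^j_t=y\}\\
 &\le\frac m\ell\sum_{t=t_0+\ell+1}^{t_0+4\ell}\Pr\{X^j_t=y\}\le3m\,(\mu_j(y)+\eps).
\end{align*}
The second inequality is Lemma~\ref{lem:loop}. It applies because, given all chains up to $c$, the time $c^+$ is a function of the other arms and hence independent of the future of $X^j$. The last inequality is \eqref{eq:mix}.

The future of $Y^j$ is independent of $(\sigma,X^j_\sigma)$, and $\sigma\ge t_0+\ell$. Thus
\[ \Pr\{Y^j_\sigma=X^j_\sigma\}\ge\sum_y\nu(y)(\mu_j(y)-\eps)\ge\frac1{3m}\sum_y\nu(y)^2-2\eps\ge\frac1{6m^2}. \]
Since $\sigma\le t_0+4\ell$, iterating gives $\Pr\{G_j>4\ell i\}\le e^{-i/(6m^2)}$. The right-hand side of \eqref{eq:glue} is therefore at most
\[ 4\ell\sum_{i\ge0}\min\{1,Ke^{-i/(6m^2)}\}\le4\ell\big(1+6m^2\log(eK)\big)\le H(\Tmix). \]

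Finally, $w_\gamma:=V_\gamma-\inf V_\gamma$ and $\rho_\gamma:=(1-\gamma)\inf V_\gamma\in[0,1]$ satisfy $\rho_\gamma+w_\gamma=\cL_P(\gamma w_\gamma)$. As $Z$ is countable, they converge pointwise along some sequence $\gamma\to1$. The sums in \eqref{eq:op} are finite, so the limit is a solution.\qed
\end{proof}

\subsubsection{Powers of Stochastic Matrices}
The eigenvalues of stochastic $m\times m$ matrices can approach the unit circle only near roots of unity of order at most $m$ \cite{dd,karp}. We prove a version of this fact for the resolvent and deduce the following approximation. Note that $\phi$ does not depend on $Q$.

\begin{lemma}\label{lem:feat}
There are $d\le\const\cdot m^3\log^2(2T)$ and vectors $\phi(1),\dots,\phi(T)\in\mathbb C^d$ with $\|\phi(n)\|_\infty\le4$ that have the following property. For every stochastic matrix $Q$ on at most $m$ states and all $s,y$, there is $\vartheta\in\mathbb C^d$ with $\|\vartheta\|_\infty\le T$ and
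\[ |Q^n(s,y)-\vartheta^*\phi(n)|\le T^{-3}\qquad(1\le n\le T). \]
\end{lemma}

\begin{proof}
Let $\gamma:=1-1/T$ and $A:=\gamma Q$. For $\alpha\in\mathbb R/\mathbb Z$ write $\zeta=e^{2\pi i\alpha}$ and $R(\zeta):=(\zeta I-A)^{-1}=\sum_{k\ge0}\zeta^{-k-1}A^k$. In the operator norm of $\ell_\infty$ we have $\|R(\zeta)\|\le T$. Moreover, for $n\le T$,
\begin{equation}\label{eq:cauchy}
 Q^n=\gamma^{-n}\int_0^1\zeta^{n+1}R(\zeta)\,d\alpha\qquad\text{and}\qquad\gamma^{-n}\le4 .
\end{equation}

For an integer $N\ge32m$, let $E_N$ be the set of all $\alpha$ that are within $1/(qN)$ of a fraction $p/q$ with $1\le q\le m$. It is a union of at most $m^2$ arcs and has measure at most $2m/N$. We claim that
\begin{equation}\label{eq:res}
 \|R(\zeta)\|\le32m^2N\qquad\text{for }\alpha\notin E_N .
\end{equation}
Put $\eps:=1/(32m^2N)$ and suppose $\|R(\zeta)\|>1/\eps$. Then there are a complex vector $v$ and a state $x_0$ with $v(x_0)=\|v\|_\infty=1$ and $\|Av-\zeta v\|_\infty\le\eps$. For $0\le t\le N$ it follows that $\|A^tv-\zeta^tv\|_\infty\le t\eps$, so $\operatorname{Re}\big(\zeta^{-t}(A^tv)(x_0)\big)\ge1-t\eps>0$. As $A^t$ is substochastic, some state $x$ has $\operatorname{Re}(\zeta^{-t}v(x))\ge1-t\eps$. For this state,
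\[ |v(x)-\zeta^t|\le\sqrt{2t\eps}\le1/(4m). \]
By Dirichlet's approximation theorem there are coprime $p,q$ with $1\le q\le N$ and $|\alpha-p/q|\le1/(qN)$. Every $q$-th root of unity is within $2\pi/N$ of some $\zeta^t$ with $0\le t<q$. So it is at distance less than $1/(2m)$ from one of the at most $m$ entries of $v$. If $q>m$, there are $m+1$ such roots with angular spacing at least $2\pi\lfloor q/(m+1)\rfloor/q\ge\pi/(2m)$. Their pairwise distances are at least $1/m$, a contradiction. Hence $q\le m$ and $\alpha\in E_N$, which proves \eqref{eq:res}.

Let $N_l:=32m\cdot2^l$, $b_l:=32m^2N_l$ and $l_1:=\lceil\log_2T\rceil$. Put $E^{(-1)}:=\mathbb R/\mathbb Z$, $E^{(l)}:=E_{N_l}$ for $0\le l<l_1$, and $E^{(l_1)}:=\varnothing$. The sets $E^{(l-1)}\setminus E^{(l)}$, $0\le l\le l_1$, partition the circle. The $l$-th set consists of at most $2m^2$ arcs and has measure at most $32m/N_l$. On it $\|R\|\le b_l$, by \eqref{eq:res} or, for $l=l_1$, because $b_l\ge T$. Cut it into at most $\const\cdot m^3$ arcs $J$ of measure at most $1/(4\pi b_l)$, and pick a point $\zeta_J$ on each. On $J$ we have $|\zeta_J-\zeta|\le1/(2b_l)$, so
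\[ R(\zeta)=\sum_{k\ge0}(\zeta_J-\zeta)^kR(\zeta_J)^{k+1}, \]
and the $k$-th term has norm at most $2^{-k}T$. Keeping only the terms with $k<\lceil\log_2(8T^4)\rceil$ changes \eqref{eq:cauchy} by at most $T^{-3}$. The lemma follows with
\[ \phi_{J,k}(n):=\gamma^{-n}\int_J\zeta^{n+1}\big(b_l(\zeta_J-\zeta)\big)^kd\alpha,\qquad
 \overline{\vartheta_{J,k}}:=b_l^{-k}R(\zeta_J)^{k+1}(s,y). \]
\qed
\end{proof}

\subsubsection{The Total Width}
Next we show that matrices which fit the past can only rarely err on the next gap. The grouping argument is that of Russo and Van Roy~\cite{rvr}, adapted to the Hellinger distance.

\begin{lemma}\label{lem:elu}
Let $P,Q_1,\dots,Q_N$ be stochastic matrices on the same set of at most $m$ states, where $N\le T$. Fix states $s,y$ and integers $1\le n_1,\dots,n_N\le T$. Put $a_i(n):=\big(\sqrt{Q_i^n(s,y)}-\sqrt{P^n(s,y)}\big)^2$. If $B\ge1$ and $\sum_{l<i}a_i(n_l)\le B$ for all $i$, then
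\[ \textstyle\sum_ia_i(n_i)\le\const\cdot Bm^3L^5 . \]
\end{lemma}

\begin{proof}
Let $f_i(n):=|Q_i^n(s,y)-P^n(s,y)|$ and $\psi_p(x):=x^2/(p+x)$ for $x\ge0$, with $0/0=0$. For $x=|p-q|$ we have $\frac12(p+x)\le(\sqrt p+\sqrt q)^2\le4(p+x)$, and hence
\[ \tfrac14\psi_p(x)\le(\sqrt p-\sqrt q)^2\le2\psi_p(x). \]
Assign to the index $l$ the least number $b\in\{1/T,2/T,4/T,\dots\}$ with $b\ge p_l:=P^{n_l}(s,y)$. Then $\psi_b\le\psi_{p_l}\le2\psi_b+1/T$; for $b=1/T$ use $\psi_{p_l}(x)\le x\le\psi_b(x)+b$. There are at most $\const\cdot L$ values of $b$. Fix one, keep only the indices assigned to it, and write $\psi:=\psi_b$. Then
\begin{equation}\label{eq:psi}
 \textstyle\sum_{l<i}\psi(f_i(n_l))\le4B\qquad\text{and}\qquad a_i(n_i)\le4\psi(f_i(n_i))+2/T .
\end{equation}
The function $\psi$ is increasing and $1$-Lipschitz, and $\psi\big((\sum_lx_l^2)^{1/2}\big)\le\sum_l\psi(x_l)$.

Take $d$ and $\phi$ from Lemma~\ref{lem:feat}. Let $\kappa:=1/(4dT^6)$, and for a set $G$ of indices let $A_G:=\kappa I+\sum_{l\in G}\phi(n_l)\phi(n_l)^*$. Distribute the indices, in increasing order, over groups numbered $1,2,\dots$. Index $i$ joins the first group $G$ that is empty or satisfies $\phi(n_i)^*A_G^{-1}\phi(n_i)>1$. Let $k_i$ be the number of this group. Each member of a group after the first at least doubles $\det A_G$, and $\kappa^d\le\det A_G\le(\kappa+16T)^d$. So every group has at most $\const\cdot dL$ members.

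Let $G$ be one of the $k_i-1$ groups that $i$ passes over, as it stands at that moment. By Lemma~\ref{lem:feat} there is $\vartheta$ with $\|\vartheta\|_\infty\le2T$ such that $f_i(n)$ is within $2T^{-3}$ of $|\vartheta^*\phi(n)|$ for all $n\le T$. By the Cauchy--Schwarz inequality,
\[ |\vartheta^*\phi(n_i)|^2\le\vartheta^*A_G\vartheta\le T^{-4}+\textstyle\sum_{l\in G}|\vartheta^*\phi(n_l)|^2 . \]
Hence $f_i(n_i)\le\big(\sum_{l\in G}f_i(n_l)^2\big)^{1/2}+5T^{-2}$, and so
\[ \psi(f_i(n_i))\le\textstyle\sum_{l\in G}\psi(f_i(n_l))+5T^{-2}. \]
Sum this over the $k_i-1$ disjoint groups. With \eqref{eq:psi} and $\psi(f_i(n_i))\le1$ we get $k_i\,\psi(f_i(n_i))\le4B+6$. Finally, $\sum_i1/k_i\le\const\cdot dL\sum_{k\le T}1/k$. So each value of $b$ contributes at most $\const\cdot BdL^2$ to $\sum_ia_i(n_i)$.\qed
\end{proof}

\begin{lemma}\label{lem:width}
The likelihood sets have total width at most $\const\cdot Km^7L^6$. If $\tau\ge\Tmix$, the colored sets have total width at most $\const\cdot\tau L^3\sum_j|S_j|^2$.
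\end{lemma}

\begin{proof}
\emph{Likelihood sets.} We begin with the usual bracketing argument, cf.~\cite{omle}. Fix an arm $j$. For a pull $t$ of type $(j,s,n)$ write $n(t):=n$ and $Q[t]:=Q^n(s,\cdot)$. The gaps of the pulls of arm $j$ sum to at most $T$. For stochastic $Q$, let $\bar Q$ be obtained by rounding all entries up to multiples of $1/(mT)$. There are at most $(mT+1)^{m^2}$ such matrices. We have $\bar Q[t]\ge Q[t]$ entrywise, and $\|\bar Q[t]\|_1\le(1+1/T)^{n(t)}\le1+2n(t)/T$. Thus
\[ \sum_y\sqrt{P_j[t](y)\,\bar Q[t](y)}\le1+\frac{n(t)}T-\frac12h^2(P_j[t],\bar Q[t]). \]
So the product, over the pulls of arm $j$, of the factors
\[ \sqrt{\bar Q[t](y_t)/P_j[t](y_t)}\;\exp\big(\tfrac12h^2(P_j[t],\bar Q[t])-n(t)/T\big) \]
is a nonnegative supermartingale. By the maximal inequality and a union bound, with probability at least $1-\delta/2$ we have for all $j,k,Q$
\[ \log\frac{\lik_{k,j}(\bar Q)}{\lik_{k,j}(P_j)}+\sum_th^2(P_j[t],\bar Q[t])\le\beta , \]
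where $t$ ranges over the pulls of arm $j$ in episodes before $k$. As $\lik_{k,j}(Q)\le\lik_{k,j}(\bar Q)$, this gives $P_j\in\cC_{k,j}$. For $Q\in\cC_{k,j}$ the logarithm is at least $-\beta$. Together with $\sum_th^2(Q[t],\bar Q[t])\le2$ we obtain
\begin{equation}\label{eq:fit}
 \textstyle\sum_th^2(P_j[t],Q[t])\le4\beta+4\qquad(Q\in\cC_{k,j}).
\end{equation}

Now let $t$ be a pull of arm $j$ in episode $k$. By the triangle inequality, some $Q_t\in\cC_{k,j}$ has $\omega_t\le4h^2(P_j[t],Q_t[t])$. An earlier pull $t'$ of arm $j$ in the same episode has $h^2(P_j[t'],Q_t[t'])\le\omega_{t'}$, and these widths sum to less than $1$. By \eqref{eq:fit}, the sum of $h^2(P_j[t'],Q_t[t'])$ over the earlier pulls of arm $j$ in all episodes is therefore at most $B:=4\beta+5\le\const\cdot m^2L$. For each of the at most $Km^2$ triples $(j,s,y)$, apply Lemma~\ref{lem:elu} to the pulls with type of the form $(j,s,\cdot)$. This gives $\sum_t\omega_t\le\const\cdot Km^2\cdot Bm^3L^5$.

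\emph{Colored sets.} By \eqref{eq:mix}, $\|P_j^n(s,\cdot)-P_j^{\ell_0}(s,\cdot)\|_1\le\delta/(4T)$ for $n\ge\ell_0$. So $P_j$ satisfies \eqref{eq:col1}. Moreover, the whole process is within total variation distance $\delta/4$ of one in which the outcomes of each color $(j,s,n)$ are i.i.d.\ with law $P_j^n(s,\cdot)$. The empirical distribution $\hat p$ of $N$ i.i.d.\ samples from a law $p$ on $S_j$ satisfies $\Pr\{N\KL(\hat p\|p)>x\}\le(N+1)^{|S_j|}e^{-x}$ \cite[Theorem~11.2.1]{ct}. Take a union bound over at most $KmT$ colors and $T$ values of $N$. With probability at least $1-\delta/2$, all $P_j$ then satisfy \eqref{eq:col2} in all episodes.

Let $t$ be the $i$-th pull of color $c=(j,s,n)$, made in episode $k$. Let $\omega\le2$ be the width that a pull of type $(j,s,n)$ has in this episode. By \eqref{eq:col2}, $N_k(c)\omega\le4\beta_j$. By \eqref{eq:col1}, every pull $t'$ of color $c$ in this episode satisfies $\omega\le2\omega_{t'}+8/T$ and $\omega_{t'}\le2\omega+8/T$. Summing the first of these inequalities over the $i-1-N_k(c)$ such pulls before $t$ gives $(i-1-N_k(c))\omega\le10$. Hence $\omega_t\le(8\beta_j+24)/i+8/T$. Sum over $i\le T$ and the at most $|S_j|\ell_0$ colors of each arm.\qed
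\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:up}.}
By Lemma~\ref{lem:span} we may take $H^*=H(\Tmix)$ in Theorem~\ref{thm:gen}. Note that $H(\tau)\le\const\cdot m^2\tau L^2$. Let $W$ be given by Lemma~\ref{lem:width}.

In variants (i) and (iii) we have $H^*\le H=H(\tau)$. If $HW\le T$, Theorem~\ref{thm:gen} gives $R_T\le\const\cdot\sqrt{HWT}$. Otherwise this holds because $R_T\le T$. Inserting the two values of $W$ yields (i) and (iii).

In variant (ii), $HW\le\const\cdot\sqrt{WT}$. If $H\ge H^*$, Theorem~\ref{thm:gen} gives $R_T\le\const\cdot\sqrt{H^*WT}$, which is the first term. If $H<H^*$, then $R_T\le T\le(H^*)^2Km^7L^6$, which is the second.\qed
\medskip

\noindent\textbf{Proof of Theorem~\ref{thm:low}(a).}
The construction adapts the two-state MDP of \cite{joa}, and the change of measure follows \cite{acfs}. Put
\[ \eps:=\frac3\tau,\qquad\xi:=\frac1{400}\sqrt{\frac K{\eps T}},\qquad n_0:=\Big\lfloor\frac{\log(1/\xi)}{2\eps}\Big\rfloor,\qquad q:=\frac{16n_0}K . \]
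For $C$ large enough, $\eps\le\frac14$, $\xi\le\frac1{400}$, $n_0\ge1$ and $q\le\frac1{16}$. All arms are as in Example~\ref{ex:burst}. Independently, each is \emph{good} ($p=\eps$) with probability $q$ and \emph{bad} ($p=(1-\xi)\eps$) otherwise. Expectations include this choice. All arms are in state $0$ at time $0$, which counts as their previous pull when they are first pulled. By \eqref{eq:two} and $2e^{-3}<\frac14$ we have $\Tmix\le\tau$. Since $e^{-2\eps}\le\lambda_\eps\le e^{-\eps}$,
\begin{equation}\label{eq:n0}
 \lambda_\eps^{n_0}\ge\xi\qquad\text{and}\qquad\lambda_\eps^{8n_0}\le e^{-8\eps n_0}\le\xi^2 .
\end{equation}

\emph{The optimal reward.} By the Chernoff bound there are at least $8n_0$ good arms, except with probability $e^{-2n_0}\le\xi^2$. In that case, visit them cyclically and pull each until it shows $0$. From the second round on, each visit begins with a gap of at least $8n_0$. It yields exactly one reward $0$ and, in conditional expectation, at least $\eps(1-\xi^2)/\eps$ rewards $1$. By the law of large numbers for martingales, the average reward is at least $(1-\xi^2)/(2-\xi^2)$. Hence $\E\rho^*\ge\frac12-\xi^2$.

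\emph{The learner's reward.} Call a pull at time $t$ a \emph{follow-up} if the arm was in state $1$ at all times from its previous pull through $t-1$. Otherwise call it a \emph{probe}. Let $A$ and $B=T-A$ be the expected numbers of follow-ups and probes, and let $\eps D$ be the expected number of probes that show $1$. Let $N$ be the expected number of pulls of good arms with gap greater than $n_0$.

A probe that shows $1$ starts a run of ones of expected length $1/\eps$. Every follow-up comes one step after a time in such a run of its arm. So $A\le D$. Before a probe, the arm was in state $0$ at its previous pull or later. Apply the strong Markov property at the first such time. By \eqref{eq:two} and \eqref{eq:n0}, a probe shows $1$ with probability at most $\eps$, and at most $(1-\xi)\eps$ if the arm is bad or the gap is at most $n_0$. Thus $D\le B$ and $D\le(1-\xi)B+\xi N$. In particular $B\ge T/2$. A follow-up shows $1$ with probability $1-\eps$, so the expected total reward is
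\begin{equation}\label{eq:rew}
 (1-\eps)A+\eps D\le\frac{A+D}2\le\frac T2-\frac\xi2\Big(\frac T2-N\Big).
\end{equation}

\emph{Finding the good arms.} Fix a gap $n$ and let $u(p):=1-\lambda_p^n$. From $u\ge n\lambda_p^{n-1}(1-\lambda_p)$ we get $0\le u'(p)\le u(p)/(1-p)$. So each probability $x(p)$ in \eqref{eq:two} satisfies $|x'(p)|\le2u(\eps)$ for $p\le\eps$. Also $x(\eps)(1-x(\eps))\ge\eps u(\eps)/2$. The divergence of the outcome of a pull of a bad arm from that of a good arm is therefore at most $(2u(\eps)\xi\eps)^2/(\eps u(\eps)/2)\le8\xi^2\eps$.

Let $M_j$ be the expected number of pulls of arm $j$ given that it is bad. Then $\sum_jM_j\le T/(1-q)\le2T$. No arm has more than $T/n_0$ pulls with gap greater than $n_0$. By the chain rule and Pinsker's inequality,
\[ N\le q\sum_j\Big(M_j+\frac T{n_0}\,2\xi\sqrt{\eps M_j}\Big)\le\frac T8+\frac{32\,T\xi}K\sqrt{2\eps KT}\le\frac T4 . \]
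With \eqref{eq:rew} we obtain $\E R_T\ge\xi T/8-\xi^2T\ge\xi T/10$. Some fixed choice of the good arms has at least this expected regret.\qed
\medskip

\noindent\textbf{Proof of Theorem~\ref{thm:low}(b).}
As in lower bounds for bandits with switching costs \cite{ddkp}, we make the informative actions expensive. Let $\eps:=3/\tau$, where $C$ is so large that $\eps\le1/48$. Put $\lambda:=1-\eps$ and $\theta:=1/(60\sqrt{\eps T})\le\eps^3/60$. Consider the two problems of Example~\ref{ex:phase} with matrices $P_\pm:=P_{\pm\theta}$, started in $\sG$ at time $0$.

Both chains are irreducible and aperiodic. Each row dominates $0.9\,\eps\nu$, and $2e^{-2.7}<\frac14$, so $\Tmix\le\tau$. The balance equations give $\mu(\sA)=\frac13$ and $|\mu(\sG)-\frac13|\le\theta/\eps\le\eps^2$ for both stationary distributions.

\emph{The rewards.} Let $\rho:=\frac18$ and
\[ v(\sA):=-\frac\rho{\eps\lambda},\qquad v(\sB_0)=v(\sB_1):=-\frac\rho{\eps\lambda^{3/2}},\qquad v(\sG):=-v(\sA)-v(\sB_0). \]
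Then $P_0v=\lambda v$. Put $J(s,n):=\lambda^nv(s)-n\rho$ for $n\ge1$. The increment $J(s,n+1)-J(s,n)$ equals $\rho(\lambda^{n-1}-1)$ for $s=\sA$ and $\rho(\lambda^{n-3/2}-1)$ for $s=\sB_0,\sB_1$. For $s=\sG$ it is less than $-\rho$. So $J(s,\cdot)$ is maximal exactly at the pairs
\[ (\sG,1),\quad(\sA,1),\quad(\sA,2),\quad(\sB_0,2),\quad(\sB_1,2), \]
which we call \emph{regular}. All nonzero increments have absolute value at least $\rho\eps/2$. At an irregular pair $(s,n)$, the distance from $n$ to the nearest maximizer is at least $n/3$, so $J(s,n)$ is at least $\rho\eps n/6=\eps n/48$ below the maximum.

Let $f(s):=v(s)-\max_nJ(s,n)$, that is,
\[ f(\sA)=\rho(1-\lambda^{-1}),\quad f(\sB_i)=\rho\big(2-(1+\lambda)\lambda^{-3/2}\big),\quad f(\sG)=\rho(1+\lambda^{-1}+\lambda^{-3/2}). \]
Then $|f|\le\frac12$. Arm 1 pays $\frac12+f(s)$ in state $s$. All rewards are deterministic.

\emph{Moves.} Add fictitious pulls of arm 1 at times $0$ and $T+1$. The interval between two consecutive pulls of arm 1 is a \emph{move} $(s,n)$, where $s$ is the state seen at its start and $n$ is its length. Arm 2 gives no information. So, given the learner's internal randomness, $n$ is determined when the move starts. Since $\|v\|_\infty\le1/\eps$, telescoping $v$ shows that for every policy
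\begin{equation}\label{eq:tel}
 \E_\pm\sum_{t=1}^Tr_t=T(\tfrac12+\rho)+\E_\pm\sum_{\text{moves}}\Gamma_\pm(s,n)+O(1/\eps),
\end{equation}
where
\begin{align*}
 \Gamma_\pm(s,n)&:=f(s)-n\rho+(P_\pm^nv)(s)-v(s)\\
 &\phantom{:}=\big[J(s,n)-\max\nolimits_{n'}J(s,n')\big]+\big[(P_\pm^nv)(s)-\lambda^nv(s)\big].
\end{align*}

Let $\Lambda:=v(\sG)-v(\sB_0)$, so that $\frac38\le\eps\Lambda\le\frac12$. Let $\sigma$ be the column vector with $\sigma(\sB_0)=1$, $\sigma(\sB_1)=-1$ and zeros elsewhere, and let $|\sigma|$ be its entrywise absolute value. Then $Ev=\Lambda\sigma$, $E\sigma=|\sigma|$ and $P_0\sigma=-\lambda\sigma+\frac\eps3\one$. With $\eta:=\theta\eps\Lambda/3\in[\theta/8,\theta/6]$ this gives
\[ P_\pm v=\lambda v\pm\theta\Lambda\sigma,\qquad P_\pm^2v=\lambda^2v\pm\eta\one+\theta^2\Lambda|\sigma|,\qquad\|P_\pm^nv-\lambda^nv\|_\infty\le n\theta\Lambda . \]
Consequently:
\begin{itemize}
\item regular moves of length 1 have $\Gamma_\pm=0$;
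\item regular moves of length 2 have $|\Gamma_\pm\mp\eta|\le\eta/100$;
\item irregular moves of length $n$ have $\Gamma_\pm\le-\eps n/96$.
\end{itemize}

\emph{The optimal rewards.} Under $P_+$ use only regular moves, with length 2 from $\sA$. Moves of length 1 then start only in $\sG$, so in the long run there are at least $(1-\mu(\sG))/2\ge0.33$ moves of length 2 per step. Under $P_-$ use only regular moves, with length 1 from $\sA$. Each move of length 2 then spends an expected time of at least $2-\eps$ in $\{\sB_0,\sB_1\}$, so there are at most $(\frac13+\eps^2)/(2-\eps)\le0.17$ such moves per step. Applying \eqref{eq:tel} with a horizon tending to infinity gives
\[ \rho_+^*\ge\tfrac12+\rho+0.325\,\eta,\qquad\rho_-^*\ge\tfrac12+\rho-0.175\,\eta . \]

For the learner, let $N\le(T+1)/2$ be the number of regular moves of length~2, and let $U$ be the total length of the irregular moves. By \eqref{eq:tel},
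\begin{equation}\label{eq:sum}
 \E_+R_T+\E_-R_T\ge\eta\big(0.14\,T-(\E_+N-\E_-N)\big)+\tfrac\eps{96}\E_+U-O(1/\eps).
\end{equation}

\emph{Information.} Regular moves of length 1 have the same law in both problems. Since $FE+EF=0$ and $E\one=0$,
\[ P_+^2-P_-^2=2\theta(P_0E+EP_0)=\tfrac23\theta\eps\,\one(e_{\sG}-e_{\sB_1}). \]
All entries in the columns $\sG$ and $\sB_1$ of $P_-^2$ are at least $\eps/4$. So the divergence between the two problems on a move of length 2 is at most $2(\frac23\theta\eps)^2/(\eps/4)\le4\eps\theta^2$. On a single transition it is at most $2(2\theta)^2/(\eps/4)=32\theta^2/\eps$. On any move of length $n$ it is thus at most $32n\theta^2/\eps$.

If $\E_+U\le\eps^2T$, the chain rule bounds the total divergence by $36\eps\theta^2T=0.01$. Pinsker's inequality then gives $\E_+N-\E_-N\le0.08\,T$. If $\E_+U>\eps^2T$, then $\frac\eps{96}\E_+U\ge3\eta T$. In both cases \eqref{eq:sum} is at least $0.06\,\eta T-O(1/\eps)$. Finally, $\eta T\ge\sqrt{T/\eps}/480\ge\eps^{-4}/480$. So for $C$ large enough, one of the two problems has expected regret at least $c\sqrt{\tau T}$.\qed

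\section{Extensions and Outlook}

\noindent\textbf{Unknown horizon.}
Theorem~\ref{thm:up} allows arbitrary initial states. So the algorithm can be restarted with horizons $2^i$ and confidence parameters $\delta/2^i$, $i=1,2,\dots$. This costs constant factors, and one more logarithmic factor in the additive term of~(ii).\smallskip

\noindent\textbf{Remaining gaps.}
We do not claim that the power of $m$ is optimal. Our lower bounds also leave open the joint dependence on $K$ and $\Tmix$ when $K$ is large but below $\Tmix\log T$. Nor do we know whether the additive term in (ii) can be avoided.\smallskip

\noindent\textbf{Periodic arms and computation.}
Theorem~\ref{thm:gen} and the bound for the likelihood sets make no use of mixing. To cover periodic arms, which \cite{oram} treats by a modification of its algorithm, one would need a version of Lemma~\ref{lem:span} that keeps track of the phases. It would also be useful to find classes of arms for which the bound of Theorem~\ref{thm:up} can be attained in polynomial time.

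\appendix
\section{Proof of Theorem~\ref{thm:gen}}

Bounding a sum of conditional variances by telescoping is familiar from \cite{aom}, and it is combined with Hellinger distances in \cite{wzls}. We give the full argument for our setting.

We may assume $T>K$. The first $K$ steps cost at most $K\le HW$, and all sums below run over $K<t\le T$. We work on the event that the confidence sets contain the true matrices and $\sum_t\omega_t\le W$. Formally, all martingales are stopped at the start of the first episode in which a true matrix is excluded. Before that time $(P,\rho^*,w^*)$ is feasible in Algorithm~\ref{alg:gen}, so $\rho_k\ge\rho^*$. Every episode but the last has widths summing to at least $1$, so there are at most $W+1$ episodes.

Write $\E_t$ and $\Var_t$ for moments given the observations before step $t$, and let $L':=\log(8/\delta)\le\const\cdot W$. We use Freedman's inequality \cite{freedman} in the following form. If $\xi_t$ are martingale differences with $|\xi_t|\le b$, and $\eta\in(0,1/b]$ is fixed, then with probability at least $1-\delta/8$,
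\begin{equation}\label{eq:fr}
 \textstyle\sum_t\xi_t\le\eta\sum_t\E_t\xi_t^2+L'/\eta .
\end{equation}
(Indeed, $\exp(\eta\sum\xi_t-\eta^2\sum\E_t\xi_t^2)$ is a supermartingale, as $e^x\le1+x+x^2$ for $x\le1$.) We apply \eqref{eq:fr} four times, so the total failure probability is at most $\delta$.

\subsubsection{Decomposing the Regret}
By \eqref{eq:fr} with $\eta=\min\{1,\sqrt{L'/T}\}$ we have $\sum_t(b_t-r_t)\le2\sqrt{TL'}+L'$. So it suffices to bound the regret with rewards $b_t=r_{j_t}(y_t)$.

Let $p_t$ be the conditional law of $y_t$, and put
\[ g_t^*(y):=r_{j_t}(y)+w^*(z_t^{j_t,y}),\qquad v_t^*:=\Var_tg_t^*(y_t). \]
By the optimality equation,
\begin{equation}\label{eq:gap}
 \Delta_t:=\rho^*+w^*(z_t)-p_tg_t^*\ge0 .
\end{equation}
Since $b_t=g_t^*(y_t)-w^*(z_{t+1})$,
\begin{equation}\label{eq:dec}
 \textstyle\sum_t(\rho^*-b_t)\le H^*+\sum_t\Delta_t+\sum_t\big(p_tg_t^*-g_t^*(y_t)\big).
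\end{equation}

\subsubsection{The Total Variance}
Let $x_t:=H^*-w^*(z_t)\in[0,H^*]$. By \eqref{eq:gap}, $\E_tx_{t+1}\ge x_t-1$, and so $(\E_tx_{t+1})^2\ge x_t^2-2H^*$. Thus
\[ \textstyle\sum_t\Var_tx_{t+1}\le2H^*T+(H^*)^2+\sum_t(\E_tx_{t+1}^2-x_{t+1}^2). \]
The terms of the last sum are bounded by $(H^*)^2$ and have conditional variance at most $4(H^*)^2\Var_tx_{t+1}$. Apply \eqref{eq:fr} with $\eta=1/(8(H^*)^2)$ and rearrange to get $\sum_t\Var_tx_{t+1}\le4H^*T+18(H^*)^2L'$. As $v_t^*\le2\Var_tx_{t+1}+\frac12$,
\begin{equation}\label{eq:var}
 \textstyle\sum_tv_t^*\le V:=9H^*T+36(H^*)^2L' .
\end{equation}
By \eqref{eq:fr} with $\eta=\sqrt{L'/V}\le1/(6H^*)$, the last sum in \eqref{eq:dec} is at most $2\sqrt{VL'}$.

\subsubsection{The Optimistic Model}
Let step $t$ belong to episode $k$, and let $\tilde p_t$ be the law of $y_t$ according to $Q^{(k)}$. Put
\[ g_t(y):=r_{j_t}(y)+w_k(z_t^{j_t,y})\in[0,2H],\qquad e_t:=(\tilde p_t-p_t)g_t , \]
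and
\[ u_t:=(w_k-w^*)(z_t),\qquad u_t':=(w_k-w^*)(z_{t+1}),\qquad v_t:=\Var_tu_t' . \]
By the choice of $j_t$ we have $\rho_k+w_k(z_t)=p_tg_t+e_t$. Comparing with \eqref{eq:gap} gives
\begin{equation}\label{eq:drift}
 \E_tu_t'-u_t=\rho_k-\rho^*+\Delta_t-e_t\ge\Delta_t-|e_t| .
\end{equation}

To bound $e_t$, apply the identity $\tilde p-p=2\sqrt p(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2$ to the centered function $g_t-p_tg_t$. Since $h^2(p_t,\tilde p_t)\le\omega_t$, the Cauchy--Schwarz inequality gives
\[ |e_t|\le2\sqrt{\omega_t\Var_tg_t(y_t)}+2H\omega_t\le2\sqrt{\omega_tv_t^*}+2\sqrt{\omega_tv_t}+2H\omega_t . \]
With $6\sqrt{\omega_tv_t}\le v_t/(4H)+36H\omega_t$ we obtain
\begin{equation}\label{eq:err}
 3|e_t|\le6\sqrt{\omega_tv_t^*}+v_t/(4H)+42H\omega_t .
\end{equation}

Let $\Phi(u):=(u+2H)^2/(2H)$. On $[-H,H]$, which contains $u_t$ and $u'_t$, we have $1\le\Phi'\le3$ and $\Phi''=1/H$, and $\Phi$ varies by $4H$. By Taylor's formula and \eqref{eq:drift},
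\[ \E_t\Phi(u_t')-\Phi(u_t)\ge\Delta_t-3|e_t|+v_t/(2H). \]
Together with \eqref{eq:err} this yields
\begin{equation}\label{eq:step}
 \Delta_t+v_t/(4H)\le\E_t\Phi(u_t')-\Phi(u_t)+6\sqrt{\omega_tv_t^*}+42H\omega_t .
\end{equation}

\subsubsection{Summing over Episodes}
The differences $\Phi(u_t')-\Phi(u_t)$ telescope within each episode, so they sum to at most $4H(W+1)$. The martingale differences $\E_t\Phi(u_t')-\Phi(u_t')$ are bounded by $4H$ and have conditional variance at most $9v_t$. By \eqref{eq:fr} with $\eta=1/(36H)$, they sum to at most $\sum_tv_t/(4H)+36HL'$. When we sum \eqref{eq:step}, the terms with $v_t$ therefore cancel. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[ \textstyle\sum_t\Delta_t\le6\sqrt{WV}+46HW+4H+36HL' . \]
Insert this into \eqref{eq:dec}. Since $L'\le\const\cdot W$ and $H^*\le H$, both $\sqrt{WV}$ and $\sqrt{VL'}$ are at most $\const\cdot(\sqrt{H^*WT}+HW)$. This proves the theorem.\qed

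\end{document}
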